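\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MS}{\textsc{MergeShuffle}}
\newcommand{\Mg}{\textsc{Merge}}

\title{\textsc{MergeShuffle}:\\
A Short Proof of Uniformity and of the Random Bit Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \MS{} algorithm of Bacher, Bodini, Hollender and Lumbroso permutes $n$
elements uniformly and in place. When the merging starts from blocks of one
or two elements, it reads $n\log_2 n+\Theta(n)$ random bits on average. We
give a short proof of this theorem. Uniformity follows by undoing a merge
and counting the choices. The cost follows by tossing the coin a few more
times than the merge does. No binomial sum has to be evaluated. The proof
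covers every $n$, and gives $n\log_2 n+O(n)$ bits for every cut-off. The
bit counts assume that a uniform integer in $\{1,\dots,i\}$ is drawn with at
most $\log_2 i+2$ bits on average, as the Knuth--Yao sampler does.
\end{abstract}

The usual way to put an array $T[1..s]$ in random order is the Fisher--Yates
shuffle~\cite{Du}: for $i=s,s-1,\dots,2$, exchange $T[i]$ with $T[m]$, where
$m$ is uniform in $\{1,\dots,i\}$. Each position receives a uniform choice
among the elements not yet placed, so all orders are equally likely.

\MS{}~\cite{BBHL} applies this method to separate blocks, and then merges
the blocks in pairs. A merge tosses a fair coin to choose which block
supplies the next element. When the coin asks for a block that is used up,
the \emph{leftovers} of the other block are inserted at random positions.
Two things need proof: that the result is exactly uniform, and that the
leftovers, which cost about $\log_2 s$ bits each in a merge of size $s$, are
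few.

\paragraph{Counting random bits.}
All randomness comes from independent fair bits. A uniform integer in
$\{1,\dots,i\}$ is drawn from fresh bits, at an average cost $u_i$ such that
\begin{equation}\label{eq:u}
  \log_2 i\le u_i\le \log_2 i+2 .
\end{equation}
The lower bound holds for any exact sampler, since an execution reading
$\ell$ bits has probability $2^{-\ell}\le 1/i$. The upper bound is achieved
by the sampler of Knuth and Yao~\cite{KY}, which Lumbroso~\cite{Lu}
implements in $O(1)$ words of memory. The analysis in~\cite{BBHL} charges
$\lceil\log_2 i\rceil$ bits, which also satisfies~\eqref{eq:u}.

\paragraph{Prior work on the merge.}
Bacher et al.\ prove uniformity by conditioning on how the tossing ends,
arguing that the part already merged is then uniform, and carrying this
property through the insertions by induction. They express the cost of a
merge as two binomial sums, whose asymptotic order they state without
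derivation, and add up the costs when $n$ is a power of two.

Bodini and Durand~\cite{BD1} observe that, for equal blocks, the number of
leftovers has the law of Banach's matchbox problem. Its mean is classically
obtained from the explicit distribution and Stirling's
formula~\cite[VI.8, IX.3]{Fe}. In~\cite[Lemma~5.1]{BD2} they prove
uniformity, and an upper bound on the mean number of leftovers, for a merge
that produces binary words with a biased coin. Janson, Martinez and
Zeilberger~\cite{JMZ} study the underlying waiting time, including its
moments and limit laws.

\paragraph{Undoing and prolonging a merge.}
Our first step runs the merge backwards. This idea appears
in~\cite[Section~3.1]{BD1}, where it serves to extract bits from a balanced
word and is analysed through conditional uniformity and the matchbox law.
The bijection that undoes one insertion in a word
is~\cite[Lemma~3.4]{BD2}, where the binary case is also credited to Zhang.
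Here we count entire executions on the actual array. The count is a single
product, and it replaces the conditioning and the induction on
distributions. It also accounts for a point not discussed in~\cite{BBHL}:
the swaps reorder the waiting elements of the first block, in a way that
depends on the tosses.

Our second step prolongs the tossing to a fixed length, as Fermat did in
the problem of points, and uses an elementary case of optional stopping.
It gives the mean number of leftovers for all block sizes without using
their distribution. For equal sizes the value agrees with the classical
matchbox formula, and we make no claim of novelty for it.

\section{The \MS{} algorithm}

We follow the program in the appendix of~\cite{BBHL}. Fix an integer $k$
with $0\le k\le\log_2 n$, which sets the cut-off. For $0\le d\le k$, the
\emph{blocks of level $d$} are obtained by cutting $T[1..n]$ after the
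positions $\lfloor tn/2^d\rfloor$, $0<t<2^d$. Each has size
$\lfloor n/2^d\rfloor$ or $\lceil n/2^d\rceil$. A block of level $d<k$ thus
consists of two nonempty blocks of level $d+1$ whose sizes differ by at
most one.

\MS{} shuffles each block of level $k$ by Fisher--Yates. Then, for
$d=k-1,\dots,0$, it applies Algorithm~\ref{alg:merge} to each block of
level $d$. Elements are regarded as distinct throughout.

\begin{algorithm}[ht]
\caption{The merge of~\cite{BBHL}, on $T[1..s]$ with parts of sizes
$s_0,s_1\ge1$, where $s=s_0+s_1$.}\label{alg:merge}
\begin{algorithmic}[1]
\Procedure{Merge}{$T,s_0,s_1$}
\State $i\gets1$;\quad $j\gets s_0+1$
\Loop
  \State toss a fair bit $x$
  \State \textbf{if} ($x=0$ and $i=j$) or ($x=1$ and $j=s+1$)
         \textbf{then break}
  \State \textbf{if} $x=1$ \textbf{then}
         \{swap $T[i]$ and $T[j]$;\quad $j\gets j+1$\}
  \State $i\gets i+1$
\EndLoop
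\While{$i\le s$}
  \State draw $m$ uniformly in $\{1,\dots,i\}$
  \State swap $T[i]$ and $T[m]$;\quad $i\gets i+1$
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of the merge}

Give colour $0$ to the elements of the first part and colour $1$ to those
of the second. Suppose that the completed iterations of the first loop have
tossed a word $w$ with $p$ zeros and $q$ ones. Then $i=p+q+1$,
$j=s_0+q+1$, and the colours of the array read
\begin{equation}\label{eq:colours}
  w\;0^{s_0-p}\;1^{s_1-q}.
\end{equation}
Indeed, a toss of $0$ moves nothing, and a toss of $1$ exchanges the first
entry after $w$ with the first $1$ after $w$. The loop therefore stops at
the first toss that asks for an exhausted colour. The entries after $w$
then all have the other colour. They are the leftovers, and we call their
number $R$. In all, the merge makes $s+1-R$ tosses and $R$ draws.

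Write $(a)_r=a(a-1)\cdots(a-r+1)$, with $(a)_0=1$.

\begin{lemma}\label{lem:uniform}
If the two parts are in independent uniform orders, then the output of
\Mg{} is in uniform order, whatever the sizes $s_0,s_1$.
\end{lemma}

\begin{proof}
A \emph{run} consists of the input, the tosses and the draws. It has
\emph{type} $(c,r)$ if its last toss is $1-c$ and $R=r$, so that there are
$r$ leftovers of colour $c$. All runs of this type have the same
probability,
\[
  \frac1{s_0!\,s_1!}\cdot\frac1{2^{s+1-r}}\cdot\frac1{(s)_r}.
\]
It is therefore enough to show that every ordering $\sigma$ of the $s$
elements is the output of exactly $(s_c)_r$ runs of type $(c,r)$.

Start from $\sigma$ and undo the second loop: for $i=s,\dots,s-r+1$, choose
$m\le i$ and swap $T[i]$ with $T[m]$. Position $i$ is not touched again in
this process, so the element brought there must have colour $c$. There are
$s_c$ choices at first, then $s_c-1$, and so on. This makes $(s_c)_r$
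choices in all, each leading to an array whose colours have the form
$w\,c^r$.

From such an array the first loop can be undone in exactly one way.
By~\eqref{eq:colours} the tosses must be $w$ followed by $1-c$. On these
tosses the loop does stop exactly at the last one, because $w$ has
$s_{1-c}$ letters $1-c$ and at most $s_c$ letters $c$. The swaps it makes
depend only on $w$, and turn the colours $0^{s_0}1^{s_1}$ into $w\,c^r$.
Undoing them gives the only possible input, and this input is valid because
its colours are $0^{s_0}1^{s_1}$.
\end{proof}

For example, let $(s_0,s_1)=(2,1)$. Each ordering comes from $2$, $3$ and
$2$ runs with $R=0$, $1$ and $2$ respectively, and has probability
$\frac2{32}+\frac3{48}+\frac2{48}=\frac16$.

\subsection{Average cost of a merge}

Let $W_t$ denote a sum of $t$ independent fair signs $\pm1$.

\begin{lemma}\label{lem:walk}
For all sizes $s_0,s_1$, we have $\E R+1=\E\,|s_0-s_1+W_{s+1}|$.
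\end{lemma}

\begin{proof}
When the first loop stops, imagine tossing the coin $R$ more times, which
makes $s+1$ fair tosses in all. Counting zeros and ones among the first $t$
of them, put
\[
  Z_t=(s_0-\#\text{zeros})-(s_1-\#\text{ones})=s_0-s_1+W_t .
\]
When the loop stops, one bracket equals $-1$ and the other equals $R$. The
walk $Z$ is then at distance $R+1$ from zero with only $R$ steps to go, so
it keeps its sign. Given the tosses so far, the remaining steps have mean
zero, and hence $|Z_{s+1}|$ has mean $R+1$. Now take expectations.
\end{proof}

\begin{corollary}\label{cor:cost}
\Mg{} reads at least $s+1$ bits on average. If $|s_0-s_1|=O(\sqrt s)$, it
reads $s+\Theta(\sqrt s\log s)$ bits on average.
\end{corollary}

\begin{proof}
Adding the cost of the draws to the $s+1-R$ tosses gives the average cost
\begin{equation}\label{eq:cost}
  s+1+\E\sum_{i=s-R+1}^{s}(u_i-1).
\end{equation}
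Here $i>\min(s_0,s_1)\ge1$, so every term is nonnegative by~\eqref{eq:u}.
If $\delta=s_0-s_1$ is $O(\sqrt s)$, then $\min(s_0,s_1)\sim s/2$ and every
term is $\log_2s+O(1)$. It remains to see that $\E R=\Theta(\sqrt s)$. This
follows from Lemma~\ref{lem:walk}, since $W=W_{s+1}$ satisfies
\[
  \sqrt{(s+1)/3}\;\le\;\E|W|\;\le\;\E|\delta+W|\;\le\;\sqrt{\delta^2+s+1}.
\]
The last inequality is Cauchy--Schwarz, with $\E W^2=s+1$. The middle one
follows from $2|W|\le|\delta+W|+|\delta-W|$ and the symmetry of $W$. The
first is H\"older's inequality $(\E W^2)^3\le(\E|W|)^2\,\E W^4$, with
$\E W^4=3(s+1)^2-2(s+1)$.
\end{proof}

The condition on the sizes cannot be dropped, as Lemma~\ref{lem:walk} also
gives $\E R+1\ge|s_0-s_1|$. In~\cite{BBHL} the estimate is introduced for
two parts of equal size.

\subsection{Correctness and average cost of \MS}

\begin{theorem}
Let $n\ge2$ and $0\le k\le\log_2n$, and let integers be drawn as
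in~\eqref{eq:u}.
\begin{enumerate}
\item[(i)] \MS{} puts the array in uniform order. It works in place, makes
at most $n\log_2n$ swaps, and can treat the blocks of a level in parallel.
\item[(ii)] It reads $n\log_2n+O(n)$ bits on average, uniformly in $k$.
\item[(iii)] If $k=\lfloor\log_2n\rfloor$, it reads $n\log_2n+\Theta(n)$
bits on average as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The blocks of a level are disjoint and are processed with separate
random bits. They can thus be treated in parallel, and their orders are
independent. These orders are uniform at level $k$, and
Lemma~\ref{lem:uniform} carries uniformity from each level to the next,
down to level $0$.

Each call needs only $O(1)$ words besides the array. On a block of size
$s$, \Mg{} makes at most $s$ swaps and Fisher--Yates makes $s-1$. The total
is at most $kn+n-2^k\le n\log_2n$, because $1-1/x\le\log_2x$ for
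$x=n/2^k\ge1$.

(ii) The sizes of the blocks of level $d$ add up to $n$, and each is within
a factor $2$ of $n/2^d$. By~\eqref{eq:u} and $(s/e)^s\le s!\le s^s$,
Fisher--Yates costs $s\log_2s+O(s)$ bits on a block of size $s$. Level $k$
therefore costs $n(\log_2n-k)+O(n)$. By Corollary~\ref{cor:cost}, each
merge of size $s$ costs $s+O(s^{2/3})$, so a level $d<k$ costs
\[
  n+O\bigl(2^d(n/2^d)^{2/3}\bigr)=n+O\bigl(n\,2^{-(k-d)/3}\bigr).
\]
The errors form a geometric series, and these $k$ levels cost $kn+O(n)$
together.

(iii) Only the lower bound remains. The sizes of the $2^k-1$ merges add up
to $kn$, and each merge costs at least one bit more than its size. Level
$k$ has $n-2^k$ blocks of size two, each costing at least one bit. This
already gives $kn+n-1$ bits, which settles the case $n=2^k$.

For any $n$, this quantity is at least $n\log_2n-1$. By
Corollary~\ref{cor:cost} there is a constant $h\ge1$ such that every merge
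of size $s\ge2^h$ in the algorithm costs at least $s+2$ bits on average.
Once $k\ge h$, the merges of level $k-h$ therefore contribute at least
$2^{k-h}>n/2^{h+1}$ further bits.
\end{proof}

The abstract of~\cite{BBHL} also announces a running time of
$n\log_2n+O(1)$, without fixing a unit of time. The bound on swaps in~(i)
is the form in which we prove that claim.

\end{document}
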